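# Iterative Regularization with the $k$-support Norm Attains the Linear Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Early stopping recovers a sparse vector in a single run of an iterative method. For IRKSN, the accelerated method based on the $k$-support norm, the known guarantee at noise level $\delta$ is an error $O(\delta^{1/2})$ after $O(\delta^{-1/2})$ iterations. We prove that the same algorithm attains the optimal error $O(\delta)$ after a number of iterations polylogarithmic in $1/\delta$, if it returns its iterate of smallest residual. We also determine the worst-case error at a prescribed time $t$. It has order $t\delta+t^{-3}$, so the best a priori stopping rule gives exactly the rate $\delta^{3/4}$. Our recovery condition is weaker than the known one, and it is necessary up to a boundary case. It covers the $s$-support norm for every $s$ up to the sparsity, and our constants do not involve the dimensions of the design.

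## Introduction

Many problems in learning and signal processing ask for a $k$-sparse vector $w^*\in\mathbb R^d$, with $1\le k<d$, given $X=[x_1,\dots,x_d]\in\mathbb R^{n\times d}$ and
$$y^\delta=Xw^*+\epsilon,\qquad \|\epsilon\|\le\delta .$$
Methods based on the $\ell_1$ norm can fail when the columns of $X$ are correlated. For such designs, de Vazelhes, Mukhoty, Yuan and Gu (2024) proposed IRKSN and proved
$$\|\hat w_t-w^*\|\le at\delta+bt^{-1}.\tag{1}$$
Their comparison table lists the linear rate $O(\delta)$, but optimizing (1) over $t$ gives only $O(\delta^{1/2})$. Their recovery condition is sufficient but not necessary, and they leave open the analysis of the $s$-support norm for $s\neq k$. This paper addresses these three points.

**Contributions.**

1. We prove the linear rate for unmodified IRKSN, within polylogarithmically many iterations (Theorem 5).
2. We replace the order $t^{-1}$ in (1) by $t^{-3}$, and show that both terms of the new bound are sharp (Theorems 4 and 6).
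3. We work under one condition for all $s\le k$. It contains both the known condition for IRKSN and the usual $\ell_1$ condition (Proposition 3).

| Output | Condition | Error | Iterations |
|---|---|---|---|
| Prescribed time (de Vazelhes et al. 2024) | (3), $s=k$ | $O(\delta^{1/2})$ | $O(\delta^{-1/2})$ |
| Prescribed time (Theorems 4, 6) | Assumption 2 | $O(\delta^{3/4})$, sharp | $O(\delta^{-1/4})$ |
| **Smallest residual (Theorem 5)** | Assumption 2 | $O(\delta)$ | $\mathrm{polylog}(1/\delta)$ |
| Prescribed time, capped momentum (Theorem 4) | Assumption 2 | $O(\delta)$ | $O(\log(1/\delta))$ |

## Preliminaries

**Notations.** Let $y=Xw^*$, $S=\operatorname{supp}(w^*)$ and $w_{\min}=\min_{j\in S}|w_j^*|$. A bar denotes the complement of an index set, and a set in subscript restricts coordinates or columns. Let $\sigma$ be the smallest *nonzero* singular value of $X_S$, which need not be injective. We write $\|X\|$ for the operator norm. All upper bounds remain true if $\|X\|$ is replaced throughout by a larger number, such as the nuclear norm.

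**Related works.** Bound (1) is an instance of Theorem 4.2 of Matet et al. (2017). The closest later work is Gao et al. (2025). Starting from the same $O(\delta^{1/2})$ bound, they prove model consistency and local linear convergence results for partly smooth regularizers. They assume nondegeneracy of the particular dual solution to which the noiseless iteration converges. We only need some nondegenerate dual solution to exist, and we do not need the iterates to identify the support.

For $\ell_1$ Tikhonov regularization, the linear rate was characterized by Grasmair, Scherzer and Haltmeier (2011). We borrow their way of bounding off-support mass with a certificate. For the $\ell_1$ norm plus a quadratic term, dual error bounds give geometric convergence of methods without momentum (Lai and Yin 2013), up to a noise floor for inexact data (Schöpfer and Lorenz 2019). The constants there involve the conditioning of column submatrices other than $X_S$.

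Without noise, growth conditions are known to give Nesterov's method faster polynomial rates (Aujol, Dossal and Rondepierre 2019; Wang and Peypouquet 2025). Theorem 4 uses this mechanism, for which we claim no novelty. Theorem 5 needs a different argument, which bounds how long the residual can stay large without interruption. Its induction on the number of active constraints is in the spirit of collision estimates for billiards (Burago, Ferleger and Kononenko 1998).

**$k$-support Norm Regularization.** We write $s$ for the parameter of the norm and keep $k$ for the sparsity.

**Definition 1** (Argyriou, Foygel and Srebro 2012). The norm $\|\cdot\|^{sp}_s$ is the dual of $\zeta\mapsto\max_{|A|=s}\|\zeta_A\|$.

For $\alpha\in(0,1)$, set $F=\frac{1-\alpha}2(\|\cdot\|_s^{sp})^2$ and $R=F+\frac\alpha2\|\cdot\|^2$. The subdifferential of $R$ is governed by the threshold
$$\tau(w)=\min_{|A|<s}\frac{\|w_{\bar A}\|_1}{s-|A|},$$
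which is 1-Lipschitz for the $\ell_1$ norm. Put $\tau^*=\tau(w^*)$. For $s\le k$ we have $\tau^*\ge w_{\min}$, with equality if $s=k$. For $s=1$ we have $\tau^*=\|w^*\|_1$.

## The Algorithm

Let $W(u)=\operatorname{prox}_{F/\alpha}(X^\top u/\alpha)=\nabla R^*(X^\top u)$ and $\gamma=\alpha\|X\|^{-2}$. We write IRKSN with the sign of its dual variables reversed. Starting from $v_0=z_{-1}=0$ and $\theta_0=1$, it computes
$$
\begin{aligned}
&\hat r_t=W(v_t),\qquad z_t=v_t-\gamma(X\hat r_t-y^\delta),\qquad \hat w_t=W(z_t),\\
&\theta_{t+1}=\tfrac12\Big(1+\sqrt{1+4\theta_t^2}\Big),\qquad \beta_t=\frac{\theta_t-1}{\theta_{t+1}},\qquad v_{t+1}=z_t+\beta_t(z_t-z_{t-1}).
\end{aligned}
$$
The *capped* variant, used only in Theorem 4(ii), replaces $\theta_{t+1}$ by $\min(\theta_{t+1},\bar\theta)$ for a fixed $\bar\theta\ge1$.

## Main Results

### Assumptions

**Assumption 2.** We have $s\le k$, and there are $\lambda\in\mathbb R^n$ and $\eta>0$ such that
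$$
\begin{aligned}
\langle x_j,\lambda\rangle&=\alpha w_j^*+(1-\alpha)\operatorname{sgn}(w_j^*)\max(|w_j^*|,\tau^*)&&(j\in S),\\
|\langle x_\ell,\lambda\rangle|&\le(1-\alpha)\tau^*-\eta&&(\ell\notin S).
\end{aligned}\tag{2}
$$

For $s=k$, this says that some solution of $X_S^\top\lambda=w_S^*$ has $\|X_{\bar S}^\top\lambda\|_\infty<(1-\alpha)w_{\min}$.

### Discussion on the Assumptions

With $\lambda_0=(X_S^\top)^\dagger w_S^*$, the hypotheses of de Vazelhes et al. (2024) read
$$X_S^\top\lambda_0=w_S^*,\qquad \alpha\|w^*\|_\infty<w_{\min}-\|X_{\bar S}^\top\lambda_0\|_\infty.\tag{3}$$

**Proposition 3.**

(i) Condition (3) implies Assumption 2 with $s=k$ and $\lambda=\lambda_0$.

(ii) Suppose that $X_S$ is injective, $X_S^\top\lambda_1=\operatorname{sgn}(w^*_S)$ and $\|X_{\bar S}^\top\lambda_1\|_\infty<1$ for some $\lambda_1$ (the condition of Grasmair et al.). Then Assumption 2 holds with $s=1$ for all small $\alpha$.

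(iii) On exact data, $\hat w_t\to w^*$ if and only if (2) is solvable with $\eta=0$. If this happens for $s=k$ and $\alpha=\alpha_0$, then Assumption 2 holds for every $\alpha<\alpha_0$.

*Proof.* Part (i) follows from $w_{\min}\le\|w^*\|_\infty$. For (ii), take $\lambda=\alpha\lambda_0+(1-\alpha)\|w^*\|_1\lambda_1$.

For (iii), the minimizer $\bar w$ of $R$ on $\{Xw=y\}$ is the unique feasible point at which $\partial R$ meets the range of $X^\top$. Lemma E.2, applied to $\bar w$, gives $\hat w_t\to\bar w$. By Lemma E.1, $\bar w=w^*$ exactly when (2) is solvable with $\eta=0$. For $s=k$, the same $\lambda$ then has margin $(\alpha_0-\alpha)w_{\min}$ at $\alpha<\alpha_0$. ∎

If $s>k$, then $\tau^*=0$, and (iii) shows that recovery occurs only when $w^*=X^\dagger y$. So $s\le k$ is the whole range in which the norm can improve on least squares.

### Early Stopping Bounds

Fix any $\Lambda\ge\|\lambda\|$ and set
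$$a=\frac4{\|X\|},\qquad b=\frac{2\|X\|\Lambda}{\alpha},\qquad \kappa=\frac{27k}{\alpha}\cdot\frac{\tau^*}{w_{\min}}\cdot\frac{\|X\|}{\sigma}\cdot\frac{\|X\|\Lambda}{\eta}.$$
Under (3), the choice $\Lambda=\|\lambda_0\|$ gives the constants $a$ and $b$ of (1).

**Theorem 4 (Early Stopping Bound).** Let Assumption 2 hold and let $\delta\ge0$.

(i) For every $t\ge2$, IRKSN satisfies
$$\|\hat w_t-w^*\|\le at\delta+b\min\Big\{\frac1t,\Big(\frac{32\kappa^2}{t}\Big)^3\Big\}.$$
In particular, $t=\lceil c\delta^{-1/4}\rceil$ gives an error $O(\delta^{3/4})$.

(ii) Let $K=\max(4\kappa^2,\bar\theta)$. Whenever $\gamma\delta\bar\theta(t+1)\le\Lambda$, the capped variant satisfies
$$\|\hat w_t-w^*\|\le Ka\delta+be^{-t/K}.$$

*Proof.* See Appendix B. ∎

The next theorem is our main result.

**Theorem 5 (Linear Rate).** Let Assumption 2 hold and put $p=1+36\|X\|^2\Lambda^2/\eta^2$. Run IRKSN up to a time $T$ with $\gamma\delta(T+1)^2\le\Lambda$, and let $t^*$ minimize $\|X\hat w_t-y^\delta\|$ over $0\le t\le T$. Then
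$$\|\hat w_{t^*}-w^*\|\le C\Big(a\delta+b\exp\big(-T^{1/p}/C\big)\Big),$$
where $C$ depends only on $\kappa$. In particular, as $\delta\to0$, the error is $O(\delta)$ after $O(\log^p(1/\delta))$ iterations.

*Proof.* See Appendix C. ∎

**Theorem 6 (Lower Bound).** There are absolute constants $\alpha\in(0,1)$, $c>0$ and $\kappa_0$ with the following property. Let $w^*=(1,1,0,0,0)$ and $s=k=2$. For every $t\ge2$ and $\delta\ge0$, there are $X\in\mathbb R^{4\times5}$ and $\|\epsilon\|\le\delta$ such that $\|X\|=1$, condition (3) holds, Assumption 2 holds with $\Lambda=2$ and $\kappa\le\kappa_0$, and IRKSN satisfies
$$\|\hat w_t-w^*\|\ge c\min\{1,\ t\delta+t^{-3}\}.$$

*Proof.* See Appendix D. ∎

**Discussion.** The order $\delta$ is optimal, because $w^*$ and $(1+\delta/\|y\|)w^*$ can produce the same data. Applying Theorem 5 requires no knowledge of $\kappa$, since any budget $T\asymp\delta^{-q}$ with $0<q\le1/2$ gives the linear rate (enlarge $\Lambda$ if $q=1/2$).

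In contrast, $t\delta+t^{-3}\ge\delta^{3/4}$ for all $t$. By Theorem 6, no stopping time chosen from $\delta$ and the constants alone beats $\delta^{3/4}$ uniformly over designs, even under (3). Momentum can carry the dual iterate into an inactive constraint at a late time, which causes a burst of error. Theorem 5 shows that such bursts leave gaps.

## Illustrating Example

**Example 1.** Let $X=[I_3,x_4]$ with $x_4=(-6,10,-2)^\top$, and let $w^*=(1,2,6,0)$. The equations in (2) determine $\lambda$.

| $s$ | $\tau^*$ | $\langle x_4,\lambda\rangle$ | Recovery |
|---|---|---|---|
| 1 | 9 | $2\alpha+18(1-\alpha)$ | for no $\alpha$ |
| 2 | 3 | $2\alpha$ | at the linear rate, for $\alpha<3/5$ |
| 3 | 1 | $2$ | for no $\alpha$ |

Basis pursuit fails too, since $\langle x_4,\operatorname{sgn}(w_S^*)\rangle=2$. Thus an intermediate $s$ can succeed where both the $\ell_1$ norm and the $k$-support norm fail.

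**Example 2.** Let $x_1=(1,0)^\top$, $x_2=(2,1)^\top$, $w^*=(1,0)$ and $s=k=1$. Condition (3) fails for every $\alpha$, while $\lambda=(1,-2)^\top$ satisfies Assumption 2.

## Conclusion

IRKSN attains the linear rate under a condition that is necessary up to the case $\eta=0$. To do so uniformly over designs, it must select its output from the data or have its momentum modified. We have not optimized $\kappa$ or the exponent $p$, both of which can be large, and we do not treat the boundary case $\eta=0$.

## A. Notations and definitions

Dividing $X$ and $y^\delta$ by $\|X\|$ leaves the primal iterates unchanged. Since $R$ is 2-homogeneous, scaling $w^*$ and $\epsilon$ scales all iterates. Both operations preserve $\kappa$, so outside Appendix D we normalize:
$$\|X\|\le1,\quad \Lambda=1,\quad\gamma=\alpha,\quad a=4,\quad b=\frac2\alpha,\quad \kappa=\frac{27k\chi}{\alpha\sigma\eta},\quad\chi:=\frac{\tau^*}{w_{\min}}.$$
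By (2), $\eta\le(1-\alpha)\tau^*\le1$. Hence $k,\chi,1/\alpha,1/\sigma,1/\eta$ all lie in $[1,\kappa]$. Let $P$ be the orthogonal projector onto the range of $X_S$.

The noiseless dual gap $f(u)=R^*(X^\top u)-\langle y,u\rangle+R(w^*)$ is convex, and its gradient $X(W(u)-w^*)$ is $1/\alpha$-Lipschitz. With $w=W(u)$ and $\xi=X^\top u\in\partial R(w)$, we have
$$f(u)=R(w^*)-R(w)-\langle\xi,w^*-w\rangle .$$
Lemma E.1 gives $X^\top\lambda\in\partial R(w^*)$, so $f(\lambda)=0$. Strong convexity of $R$ and smoothness of $f$ give
$$\alpha^2\|\nabla f(u)\|^2\le\alpha^2\|W(u)-w^*\|^2\le2\alpha f(u)\le\|u-\lambda\|^2.\tag{4}$$
For $\ell\notin S$, Lemma E.1 also gives
$$|\xi_\ell|-(1-\alpha)\tau^*\le2\|w-w^*\|_1,\qquad\text{and}\qquad |\xi_\ell|-(1-\alpha)\tau^*\ge-\|w-w^*\|_1\ \text{ if }w_\ell\ne0.\tag{5}$$

Put $g_t=\nabla f(v_t)$ and $m_t=z_t-z_{t-1}$. Then
$$z_t=v_t-\alpha(g_t-\epsilon),\qquad m_{t+1}=\beta_tm_t-\alpha(g_{t+1}-\epsilon).\tag{6}$$
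Without a cap, $\theta_{t+1}^2-\theta_{t+1}=\theta_t^2$ and $\frac12\le\theta_{t+1}-\theta_t\le1$. Therefore $\sum_{j\le t}\theta_j=\theta_t^2$ and
$$\beta_t\ge1-\frac4{t+3},\qquad\prod_{j=i}^{t-1}\beta_j=\frac{\theta_{i-1}^2\theta_i}{\theta_{t-1}^2\theta_t}\quad(1\le i\le t).\tag{7}$$
Call $t$ *admissible* if $\alpha\delta\sum_{j\le t}\theta_j\le1$. By Lemma E.2, all $v_j$ and $z_j$ with $j\le t$ then lie within distance 3 of $\lambda$.

## B. Proof of Theorem 4

**Lemma B.1 (Error bound).** Let $\|u-\lambda\|\le3$, $h=W(u)-w^*$ and $g=\nabla f(u)$. Then
$$\|h\|\le\kappa\|g\|,\qquad f(u)\le\alpha\kappa^2\|g\|^2,\qquad\|h\|_1+\|P(u-\lambda)\|\le\kappa^2\|g\|.$$

*Proof.* Let $w=W(u)$ and $\xi=X^\top u$. Define $\xi'\in\partial R(w^*)$ by $\xi'_S=X_S^\top\lambda$ and $\xi'_\ell=(1-\alpha)\tau^*\operatorname{sgn}(w_\ell)$ for $\ell\notin S$. Put $B=\langle h,\xi-\xi'\rangle$. Strong monotonicity gives $B\ge\alpha\|h\|^2$, and the subgradient inequality at $w^*$ gives $B\ge f(u)$. By (2),
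$$3\|g\|\ge\langle g,u-\lambda\rangle\ge B+\eta\|h_{\bar S}\|_1.$$
Thus $\|h_{\bar S}\|_1\le3\|g\|/\eta$ and $\|X_Sh_S\|\le4\|g\|/\eta$.

Let $j\in S$. If $w_jw_j^*>0$, Lemma E.1 gives $|\xi_j-\xi'_j|\le\|h\|_1$. Otherwise $|h_j|=|w_j|+|w_j^*|\ge w_{\min}$, and
$$|\xi_j-\xi_j'|\le|h_j|+\tau(w)+\tau^*\le4\chi\|h\|_1 .$$
Since $\xi_S-\xi'_S=X_S^\top(u-\lambda)$, we obtain
$$\|P(u-\lambda)\|\le4\chi\sqrt k\,\|h\|_1/\sigma.\tag{8}$$

Set $D=3\chi\|g\|/(\sigma\eta)$. By (5) and (8),
$$B=\langle X_Sh_S,P(u-\lambda)\rangle+\sum_{\ell\notin S}|h_\ell|\big(|\xi_\ell|-(1-\alpha)\tau^*\big)\le8\sqrt k\,D\|h\|_1 .$$
Also $\|h\|_1\le\sqrt k\|h\|+D$. Hence $\alpha\|h\|^2\le8kD\|h\|+8\sqrt kD^2$, which forces $\|h\|\le9kD/\alpha=\kappa\|g\|$. It follows that $\|h\|_1\le10k^{3/2}D/\alpha$ and $B\le80k^2D^2/\alpha\le\alpha\kappa^2\|g\|^2$. The last claim now follows from (8). ∎

*Proof of Theorem 4.* Let $E_t^2=2\alpha f(v_t)+\|m_t\|^2$. By (4), $E_0\le\sqrt2+\alpha\delta$. Lemma E.3 with $u=v_t$ and $x=\beta_tm_t+\alpha\epsilon$ gives
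$$E_{t+1}\le\big(2\alpha f(v_t)-\alpha^2\|g_t\|^2+\beta_t^2\|m_t\|^2\big)^{1/2}+\alpha\delta .$$
For admissible $t$, Lemma B.1 turns this into
$$E_{t+1}\le\max\{1-\tfrac1{4\kappa^2},\ \beta_t\}\,E_t+\alpha\delta.\tag{9}$$
Lemma E.3 with $x=\alpha\epsilon$, together with (4), gives
$$\|\hat w_t-w^*\|\le E_t/\alpha+\delta.\tag{10}$$

(i) By (7), the maximum in (9) equals $\beta_t$ once $t\ge\lceil16\kappa^2\rceil-3$. The product formula in (7) then yields, for admissible $t\ge1$,
$$E_t\le\sqrt2\,(32\kappa^2/t)^3+(t+1)\alpha\delta.\tag{11}$$
With (10), this proves the cubic bound at admissible times.

At all times, Lemma E.2 and (4) give $\|\hat w_t-w^*\|\le1/(\alpha\theta_t)+2\theta_t\delta$. For $t\ge2$ this is at most $b/t+4t\delta$. If $t\geq 2$ is not admissible, it is at most $3\theta_t\delta\le4t\delta$, because $\theta_t\le\theta_2+t-2<t+0.2$.

(ii) Here $\beta_t\le1-1/\bar\theta$ and $t$ is admissible. So (9) gives $E_t\le\sqrt2e^{-t/K}+K\alpha\delta$, and (10) concludes. ∎

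## C. Proof of Theorem 5

In this section, $C$ and $C_i$ denote constants that are at least 1 and depend only on $\kappa$. Let $o_t=\|(\hat r_t)_{\bar S}\|_1$. For an integer interval $I$, let $M(I)=\sum_{t\in I}\|g_t\|$. We first show that the gradient can stay large only through noise or off-support mass.

**Lemma C.1.** If $I=[t_1,t_2]$, with $t_1<t_2$ and $t_2$ admissible, then $M(I)\le CH$, where
$$H=\|g_{t_1}\|+\|g_{t_1+1}\|+\sum_{t\in I}(o_t+\delta).$$

*Proof.* Let $\tilde X$ be $X$ with the columns outside $S$ set to zero, and define $\tilde W,\tilde f$ accordingly. Assumption 2 and Lemma B.1 hold for $\tilde X$ with the same constants. The function $\tilde f$ depends only on $Pu$.

Let $w'$ be $\hat r_t$ with the entries outside $S$ set to zero. Then $|\tau(w')-\tau(\hat r_t)|\le o_t$. By Lemma E.1, $\partial R(w')$ contains a point within $\sqrt k\,o_t$ of $\tilde X^\top v_t$. Hence $\|w'-\tilde W(v_t)\|\le\sqrt k\,o_t/\alpha$, and
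$$\|g_t-\nabla\tilde f(v_t)\|\le Co_t.\tag{12}$$

Put
$$G_t=\alpha\nabla\tilde f(v_t),\qquad\omega_t=P(z_t-v_t)+G_t,\qquad\tilde E_t^2=2\alpha\tilde f(v_t)+\|Pm_t\|^2 .$$
Then $\|\omega_t\|\le C(o_t+\delta)$ and $\|G_t\|\le\tilde E_t$. Apply Lemma E.3 to $\tilde f$ with $u=Pv_t$ and $x=\beta_tPm_t+\omega_t$. Here $u^+=Pv_{t+1}$ and $x-G_{t+1}=Pm_{t+1}+\omega_t-\omega_{t+1}$. Therefore
$$\tilde E_{t+1}\le(\tilde E_t^2-\|G_t\|^2)^{1/2}+2\|\omega_t\|+\|\omega_{t+1}\|.\tag{13}$$
By (4) and Lemma B.1 for $\tilde X$,
$$\tilde E_t\le\|P(v_t-\lambda)\|+\sum_{j=t-1}^{t}\|P(z_j-\lambda)\|\le C\sum_{j=t-1}^t(\|G_j\|+\|\omega_j\|).\tag{14}$$

We finish with the classical Łojasiewicz length argument. The following sums run over $t_1<t\le t_2$, with $0/0=0$, and $Z=\sum\|G_t\|$. By (14), $\tilde E_{t_1+1}\le CH$ and $\sum\tilde E_t\le C(Z+H)$. Telescoping (13), and using $\|G_{t_2}\|\le\tilde E_{t_2}$ for the last term, gives $\sum\|G_t\|^2/(2\tilde E_t)\le CH$. By Cauchy–Schwarz, $Z^2\le CH(Z+H)$. Thus $Z\le CH$, and (12) concludes. ∎

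**Lemma C.2.** There is $C_1$ such that, if $T\ge C_1$ and $T^2\delta\le1/C_1$, then
$$\phi:=\min_{T/2\le t\le T}\|g_t\|\le C\big(\delta+\exp(-T^{1/p}/C)\big).$$

*Proof.* Let $\mathcal T$ be the set of integers in $[T/2,T]$. All intervals below lie in $\mathcal T$. For $C_1\ge4$, the time $T$ is admissible. We have $\alpha\|g_t\|\le E_t$ and $\|v_{t+1}-v_t\|\le2E_t+\delta$, so (11) gives
$$M(\mathcal T)+\max_{t\in\mathcal T}\|v_t-v_T\|\le C(T^{-2}+T^2\delta)\le 2C/C_1.\tag{15}$$
We may assume $\phi>C_2\delta$, where $C_2$ is fixed in Step 3. Until then we use only $\phi>\delta$.

*Step 1: few indices are active.* Call $\ell\notin S$ *active* at $t$ if $(\hat r_t)_\ell\ne0$. Let $\varsigma$ be the sign of this entry, and set
$$\psi_\ell=\varsigma(x_\ell-Px_\ell),\qquad \eta_\ell=(1-\alpha)\tau^*-\varsigma\langle x_\ell,\lambda\rangle\ge\eta .$$
By (5) and Lemma B.1, at such a time
$$|\langle\psi_\ell,v_t-\lambda\rangle-\eta_\ell|\le C\|g_t\|.\tag{16}$$
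Fix $C_1$ so large that (15) and (16) imply $M(\mathcal T)\le1$ and $\langle\psi_\ell,v_T-\lambda\rangle\ge\eta/2$. Since $\|v_T-\lambda\|\le3$ and $\|X\|\le1$, this has three consequences:

- The sign $\varsigma$ depends only on $\ell$, not on $t\in\mathcal T$.
- At most $36/\eta^2=p-1$ indices are ever active in $\mathcal T$.
- Every convex combination of the corresponding $\psi_\ell$ has norm at least $\eta/6$.

*Step 2: an index that is active twice has small velocity.* Let $c_t=\prod_{j=t}^{T-1}\beta_j$ and $V_t=c_tm_t$. By (7), $1/128\le c_t\le1$ on $\mathcal T$. By (6),
$$V_t-V_{t-1}=-\alpha c_t(g_t-\epsilon).\tag{17}$$
Thus $\|V_t-V_{t'}\|\le2M(I)$ for $t,t'$ in an interval $I$.

Suppose that $\ell$ is active at two times $t_1<t_2$ of $I$. By (16) and (6), $|\langle\psi_\ell,z_{t_2}-z_{t_1}\rangle|\le CM(I)$. Moreover $z_{t_2}-z_{t_1}=\sum_{t_1<t\le t_2}V_t/c_t$, and the weights sum to at least 1. So some convex combination of the numbers $\langle\psi_\ell,V_t\rangle$, $t\in I$, has modulus at most $CM(I)$. Hence
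$$|\langle\psi_\ell,V_t\rangle|\le CM(I)\qquad\text{for all }t\in I.\tag{18}$$

*Step 3: an active set recurs only logarithmically often.* Call an interval *$J$-complete* if it has at least two elements, only indices of $J$ are active in it, and each of them is active at least twice. Let $I_1,\dots,I_L$ be disjoint adjacent $J$-complete intervals, and let $M_i=M(I_i)$. Fix $i<j$ and write $I=I_i\cup\dots\cup I_j=[t_1,t_2]$. We claim that
$$\sum_{t\in I}o_t\le C(M_i+M_j+|I|\delta).\tag{19}$$
This is trivial if $J=\emptyset$. Otherwise let $\bar\psi$ be the point of least norm in $\operatorname{conv}\{\psi_\ell:\ell\in J\}$. It is orthogonal to the range of $X_S$, and $\langle\bar\psi,\psi_\ell\rangle\ge\|\bar\psi\|^2$ for $\ell\in J$. Therefore $\langle\bar\psi,g_t\rangle\ge\eta^2o_t/36$ on $I$. By (18),
$$|\langle\bar\psi,V_{t_1}-V_{t_2}\rangle|\le C(M_i+M_j).$$
Summing (17) against $\bar\psi$, and using $o_{t_1}\le C\|g_{t_1}\|$, proves (19).

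Lemma C.1 now gives $M(I)\le C(M_i+M_j+|I|\delta)$, with $C$ independent of $C_2$. Since $|I|\delta\le M(I)/C_2$, the choice $C_2=2C$ yields
$$M_i+\dots+M_j\le C_2(M_i+M_j)\qquad(i<j).$$
Thus removing the two outer intervals of a chain multiplies its total mass by at most $1-1/C_2$. The mass starts at no more than 1, and after $\lceil L/2\rceil-1$ removals it is still at least $\phi$. Hence
$$L\le L_0:=2+2C_2\log(1/\phi).$$

*Step 4: induction on the number of active indices.* Let $U_j$ be the largest size of an interval in which at most $j$ indices are active. Cutting into pairs and applying Step 3 with $J=\emptyset$ gives $U_0\le2L_0+1$.

Take an interval whose active set $J$ has $j\ge1$ elements. Cut it from the left into shortest $J$-complete pieces and one incomplete remainder. By Step 3, there are at most $L_0+1$ pieces. By minimality, each piece has an index of $J$ that is active in it at most twice. Deleting those times leaves at most three intervals, each with at most $j-1$ active indices. Therefore
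$$U_j+1\le3(L_0+1)(U_{j-1}+1).$$
Step 1 now gives $T/2\le(3L_0+3)^p$. Solving for $\phi$ proves the lemma. ∎

*Proof of Theorem 5.* The time $T$ is admissible, and $T^2\delta\le\kappa$. Let $T'=\lfloor T/\sqrt{\kappa C_1}\rfloor$. If $T'\ge C_1$, apply Lemma C.2 at $T'$. Otherwise $T\le C$, and we use $\|g_0\|\le1/\alpha$. In both cases, some $t\le T$ satisfies
$$\|g_t\|\le C\big(\delta+\exp(-T^{1/p}/C)\big).$$
By (6) and smoothness, $\|\nabla f(z_t)\|\le2\|g_t\|+\delta$. Since $X\hat w_j-y^\delta=\nabla f(z_j)-\epsilon$ for all $j$, the choice of $t^*$ gives $\|\nabla f(z_{t^*})\|\le2\|g_t\|+3\delta$. Lemma B.1 at $z_{t^*}$ concludes. ∎

## D. Proof of Theorem 6

We follow a reference run with $x_4=0$. We then choose $x_4$ so that it first becomes active at time $t$, or shortly before.

**The designs.** Let $\varrho>0$ be a sufficiently small absolute constant. Constants in $O(\cdot)$ do not depend on $\varrho$, on time, or on the noise. Let $e_i$ be the basis vectors of $\mathbb R^4$, and set
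$$\alpha=1-\varrho^2,\qquad x_i=\sqrt{(1-i\varrho)/\alpha}\;e_i\ \ (i=1,2),\qquad x_5=e_4,\qquad\epsilon=\delta'e_3,$$
with $0\le\delta'\le\delta$. The other two columns take one of two forms:

- (A) $x_3=\frac32\varrho(x_1-x_2)-\frac12e_3$ and $x_4=\mu x_1+\frac12e_3$, with $0\le\mu\le0.9\varrho^2$.
- (B) $x_3=0$ and $x_4=\nu e_3$, with $0\le\nu\le\frac12$.

In both cases
$$\sum_{i\le4}\langle x_i,u\rangle^2\le(1-\varrho+O(\varrho^2))(u_1^2+u_2^2)+\tfrac34u_3^2 .$$
So the first four columns form a matrix of norm at most $1-\varrho/3$, and $\|X\|=1$. We also have $\|\lambda_0\|\le2$, $\sigma\ge1/2$, $\tau^*=1$ and $\|X_{\bar S}^\top\lambda_0\|_\infty\le0.9\varrho^2$. Hence (3) holds, and Assumption 2 holds with $\eta=\varrho^2/10$ and bounded $\kappa$.

The fifth primal coordinate stays zero, so
$$\|\hat w_j-\hat r_j\|\le\|z_j-v_j\|/\alpha\le(1-\varrho/3)\|\hat r_j-w^*\|+\delta' .$$
With (5), this gives
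$$\|\hat w_j-w^*\|+\delta'\ge\frac\varrho3\|\hat r_j-w^*\|\ge\frac\varrho{12}\big(\langle x_4,v_j\rangle-\varrho^2\big).\tag{20}$$

**Free steps.** Write $\xi_{i,j}=\langle x_i,v_j\rangle$, $q_j=\langle e_3,v_j\rangle$ and $\tau_j=\tau(\hat r_j)$. Call step $j$ *free* if $\hat r_j=(\xi_{1,j},\xi_{2,j},0,0,0)$. Step 0 is free. By Lemma E.1, step $j$ is free whenever $|\xi_{3,j}|,|\xi_{4,j}|\le\varrho^2\min(\xi_{1,j},\xi_{2,j})$.

For $i=1,2$, let $\Delta_{i,j}=1-\langle x_i,z_j\rangle$. A free step gives $\Delta_{i,j}=i\varrho(1-\xi_{i,j})$, and we always have
$$1-\xi_{i,j+1}=(1+\beta_j)\Delta_{i,j}-\beta_j\Delta_{i,j-1}.$$
In particular $\Delta_{i,0}=i\varrho$ and $\xi_{i,1}=1-i\varrho$.

Suppose that $\Delta_{i,1}=O(\varrho^2)$. Then $\xi_{i,2}=1+\beta_1i\varrho+O(\varrho^2)$, with $\beta_1<0.3$. As long as the steps from 2 onward are free, $|\Delta_{i,j}|\le6\varrho\max(|\Delta_{i,j-1}|,|\Delta_{i,j-2}|)$, so $\Delta_{i,j}=O(\varrho^22^{-j})$ for $j\ge1$. Thus, if steps $2,\dots,j-1$ are free,
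$$\xi_{i,j}=1+O(\varrho2^{-j})\quad(j\ge1),\qquad|\xi_{1,j}-\xi_{2,j}|\le\varrho/3\quad(j\ge2).\tag{21}$$

The noise contributes $q_j^0=\alpha\delta'\sum_{i=1}^jN_i$ to $q_j$, where $N_1=1$ and $N_{i+1}=\beta_iN_i+1$. By (7) and induction, $(i+3)/5\le N_i\le i$.

**Small noise.** Let $t\ge3$ and $\delta'\le\varrho^3/t^2$. Run design (A) with $x_4$ replaced by zero. At step 1, $\xi_{3,1}=\frac32\varrho^2+O(\varrho^3)$. Lemma E.1 gives, in turn,
$$\hat r_1=X^\top v_1+O(\varrho^2),\qquad\tau_1=1+O(\varrho),\qquad\alpha(\hat r_1)_3=\xi_{3,1}-\varrho^2\tau_1=\tfrac12\varrho^2+O(\varrho^3).$$
So $\Delta_{i,1}=O(\varrho^2)$, and the third dual coordinate receives an impulse $\frac14\varrho^2+O(\varrho^3)$. Let $q_\star$ be $\theta_1$ times this impulse.

Use (7) and the identity $\theta_{j-1}^{-2}-\theta_j^{-2}=1/(\theta_{j-1}^2\theta_j)$. If $2\le j\le t$ and steps $2,\dots,j-1$ are free, we get
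$$q_j=q_\star(1-\theta_j^{-2})+q_j^0\in[0.24\varrho^2,\ 0.41\varrho^2].$$
With (21), this gives $|\xi_{3,j}|\le0.71\varrho^2$, so step $j$ is free as well. By induction, steps $2,\dots,t$ are all free. Hence $\tau_j=1+O(\varrho2^{-j})$ for $1\le j\le t$, and
$$q_j-q_{j-1}\ge\tfrac16(\varrho^2j^{-3}+j\delta')\qquad(2\le j\le t).$$
It follows that the numbers
$$\mu_j=\frac{\varrho^2\tau_j-q_j/2}{\xi_{1,j}}=\varrho^2-\frac{q_j}2+O(\varrho^32^{-j})$$
decrease for $1\le j\le t$, and that $0\le\mu_{t-1}\le0.9\varrho^2$.

Now restore $x_4$ with $\mu=\mu_{t-1}$. Along the reference run, $0\le\langle x_4,v_j\rangle\le\varrho^2\tau_j$ for $j<t$. By Lemma E.1, the points $v_0,\dots,v_t$ are therefore unchanged. Moreover
$$\langle x_4,v_t\rangle-\varrho^2=\tfrac12(q_t-q_{t-1})+O(\varrho^32^{-t}).$$
By (20),
$$\|\hat w_t-w^*\|\ge\frac{\varrho}{288}(\varrho^2t^{-3}+t\delta')-\delta'.\tag{22}$$

**Large noise.** Use design (B), and take as reference the run with $\nu=0$. All its steps are free. Its ratios $q_j^0/\tau_j$ increase, by (21) and $q_j^0/q_{j-1}^0\ge1+2/(5j)$. From now on $\varrho$ is fixed, $\tau_j$ refers to this reference run, and $c,C$ are positive absolute constants.

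Let $K_0\ge2$ be a large constant. Suppose that $t^2\delta>K_0$ and that $t$ is large in terms of $K_0$. Put
$$\delta'=\min(\delta,1/t),\qquad A=t^2\delta'\in[K_0,t],\qquad l=\lfloor A/K_0\rfloor,\qquad\nu=\varrho^2\tau_{t-l}/q^0_{t-l}.$$
Then $A/(2K_0)\le l\le t/2$ and $c/A\le\nu\le C/A\le\frac12$. The run with this $\nu$ agrees with the reference up to $v_{t-l}$.

By Theorem 4 and (20), $\|\hat r_j-w^*\|\le Ct\delta'$ for $t/2\le j\le t$. So at each of the remaining $l$ steps, $x_4$ gives the third dual coordinate an impulse of size at most $C\nu t\delta'$. Since $0\le\beta_j\le1$,
$$|q_t-q_t^0|\le Cl^2\nu t\delta'\le Clt\delta'/K_0.$$
On the other hand, $q_t^0-q_{t-l}^0\ge\alpha lt\delta'/10$. Fix $K_0$ so large that $q_t-q^0_{t-l}\ge lt\delta'/20$. Then
$$\langle x_4,v_t\rangle-\varrho^2=\nu(q_t-q_{t-l}^0)+\varrho^2(\tau_{t-l}-1)\ge ct\delta'/K_0-C2^{-t/2}.$$
Since $t\delta'\ge1/t$, (20) bounds the error below by a constant multiple of $t\delta'=\min(t\delta,1)$, for all large $t$.

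**Combining the cases.** Taking $\delta'=0$ in (22) gives an error of at least $ct^{-3}$ for all $t\ge3$. For $t=2$, the noiseless reference run (B) has error at least $|\Delta_{1,2}|=\beta_1\varrho^2+O(\varrho^3)>0$. This settles any bounded range of $t$.

For large $t$ with $t^2\delta\le K_0$, take $\delta'=\min(\delta,\varrho^3/t^2)\geq\varrho^3\delta/K_0$ in (22). For large $t$ with $t^2\delta>K_0$, use the large-noise design and note that $t^{-3}\le t\delta$. ∎

## E. Useful Results

The first lemma restates a known description of the subdifferential (see Richard, Obozinski and Vert 2014).

**Lemma E.1.** We have $\xi\in\partial R(w)$ if and only if $\xi=\alpha w+(1-\alpha)\zeta$, where $\zeta_i=\operatorname{sgn}(w_i)\max(|w_i|,\tau(w))$ if $w_i\ne0$, and $|\zeta_i|\le\tau(w)$ if $w_i=0$.

*Proof.* The conjugate of $\frac12(\|\cdot\|_s^{sp})^2$ at $\zeta$ is the maximum of $\frac12\sum\omega_i\zeta_i^2$ over $\omega\in[0,1]^d$ with $\sum\omega_i=s$. So $\zeta$ is a subgradient at $w$ exactly when $w_i=\omega_i\zeta_i$ for some maximizer $\omega$.

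Given such an $\omega$, let $c$ be the $s$-th largest $|\zeta_i|$. Then $\omega_i=1$ where $|\zeta_i|>c$, and $\omega_i=0$ where $|\zeta_i|<c$. Thus $\zeta$ has the stated form with threshold $c$. For $|A|<s$,
$$sc=\sum_i\min(c,|w_i|)\le c|A|+\|w_{\bar A}\|_1,$$
with equality at $A=\{i:|\zeta_i|>c\}$. Hence $c=\tau(w)$.

Conversely, let $\zeta$ have the stated form. If $\tau(w)>0$, the weights $\omega_i=\min(1,|w_i|/\tau(w))$ sum to $s$, are maximizing, and satisfy $w_i=\omega_i\zeta_i$. If $\tau(w)=0$, then $\zeta=w$ has fewer than $s$ nonzero entries, and the indicator of any $s$-set containing its support works. ∎

The next lemma is the standard estimate for accelerated methods with inexact gradients (Schmidt, Le Roux and Bach 2011). It uses only $X^\top\lambda\in\partial R(w^*)$.

**Lemma E.2.** Let $\rho_t=\|\lambda\|+2\alpha\delta\sum_{j\le t}\theta_j$. With or without a cap, $2\alpha\theta_t^2f(z_t)\le\rho_t^2$, and $\|v_t-\lambda\|,\|z_t-\lambda\|\le\rho_t$.

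*Proof.* The point $z_t$ is a gradient step on $f-\langle\epsilon,\cdot\rangle$. So for every $x$ (Beck and Teboulle 2009, Lemma 2.3),
$$2\alpha(f(z_t)-f(x))\le\|v_t-x\|^2-\|z_t-x\|^2+2\alpha\langle\epsilon,z_t-x\rangle .$$
Let $\bar z_t=z_{t-1}+\theta_tm_t$ and $\mathcal L_t=2\alpha\theta_t^2f(z_t)+\|\bar z_t-\lambda\|^2$, with $\mathcal L_{-1}=\|\lambda\|^2$. Take $x=(1-1/\theta_t)z_{t-1}+\lambda/\theta_t$ and multiply by $\theta_t^2$. Convexity and $\theta_t^2-\theta_t\le\theta_{t-1}^2$ give
$$\mathcal L_t\le\mathcal L_{t-1}+2\alpha\delta\theta_t\sqrt{\mathcal L_t}.$$
Hence $\sqrt{\mathcal L_t}\le\rho_t$. Finally, $z_t$ is a convex combination of $z_{t-1}$ and $\bar z_t$, and $v_{t+1}$ is a convex combination of $z_t$ and $\bar z_t$. ∎

**Lemma E.3.** Let $\varphi$ be convex with a $1/\alpha$-Lipschitz gradient. For any $u$ and $x$, put $G=\alpha\nabla\varphi(u)$, $u^+=u-G+x$ and $G^+=\alpha\nabla\varphi(u^+)$. Then
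$$2\alpha\varphi(u^+)+\|x-G^+\|^2\le2\alpha\varphi(u)-\|G\|^2+\|x\|^2.$$

*Proof.* Smoothness and convexity give
$$2\alpha\varphi(u^+)\le2\alpha\varphi(u)+2\langle G^+,x-G\rangle-\|G^+-G\|^2 .$$
Add $\|x-G^+\|^2$ to both sides and expand. ∎
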